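# Settling-time lower bounds for one-sided Lipschitz stochastic nonlinear systems with a linearly bounded coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far finite-time stability theorems for Itô systems can reach under the one-sided Lipschitz condition used to obtain unique solutions. Firstly, we consider time-invariant systems with one-sided Lipschitz drift, with noise that is linearly bounded or strictly dominated by the drift, and with one coordinate whose coefficients are linearly bounded, such as an integrator. For initial states in a cone around that coordinate, settling by any fixed time is unlikely at all dyadic scales outside a set of density zero. Hence no criterion that bounds the expected settling time near the origin applies to such a system. Secondly, for the double integrator with time-varying feedback and one-sided Lipschitz constant $L>0$, the infimum of the worst-case expected settling time on a ball is exactly $(\pi/2+L\ln L)/(1+L^2)$. Finally, two examples show that the first class contains finite-time stable systems, and that the obstruction can disappear when the Lipschitz modulus is weakened by a logarithm.

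*Keywords.* Stochastic nonlinear systems; finite-time stability; settling time; one-sided Lipschitz condition; lower bounds.

## 1 Introduction

A finite-time stable system reaches its equilibrium exactly, and its settling time is the basic measure of its performance [1]. Lyapunov criteria for Itô systems were given in [2], generalized in [3, 4], and adapted to fixed-time stability in [5]. Zhang and Yao [6] allowed $\mathcal LV$ to change sign by means of a uniformly asymptotically stable function (UASF). Their estimate of the expected settling time is bounded near the origin, but unlike the estimate of [2] it need not vanish there.

Finite-time stability requires non-Lipschitz coefficients. To secure a unique solution, [6] invokes a one-sided condition called H2. Remark 1 of [6] observes that H2 narrows the range of the theory, without determining by how much. The test case is a system containing an integrator $dx_1=x_2\,dt$, as the design example of [6] does. Could a further improved criterion cover such systems under H2?

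Two earlier lines of work are closest to this question. The first concerns the oscillator $\ddot x+|\dot x|^{\alpha}\operatorname{sgn}\dot x+x=0$ with $0<\alpha<1$, which satisfies H2. Only exceptional orbits of this equation stop in finite time [7–9]. These results are planar and deterministic. The second is the peaking phenomenon [10, 11]: a coordinate that is not directly actuated can be driven to zero quickly only through a large transient. Under a one-sided Lipschitz condition this idea gives a positive, but finite, lower bound on the settling time.

In this paper we show that time invariance makes the obstruction infinite. Under assumptions A1–A3 below, the expected settling time is unbounded in every neighbourhood of the origin (Theorem 1). This holds in every dimension, with no homogeneity, gradient structure or Lyapunov function. It cannot follow from the instability theorems of [2, 4, 6], because the class contains finite-time stable systems (Theorem 3). For the double integrator with time-varying feedback the obstruction is finite, and we compute it exactly (Theorem 2).

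Section 2 gives the assumptions and two preliminary lemmas. Sections 3 and 4 treat time-invariant and time-varying systems, respectively. Section 5 constructs the examples, and Section 6 concludes.

**Notations:** $|x|$ and $\langle x,y\rangle$ are the Euclidean norm and inner product on $\mathbb R^r$, and $\|X\|$ is the Frobenius norm. $B_R$ is the closed ball of radius $R$ about the origin. The cardinality of a set $A$ is $\#A$. A set $A$ of positive integers has density zero if $\#(A\cap[1,n])/n\to0$.

## 2 Preliminaries

Consider the Itô system
$$dx(t)=f(t,x(t))\,dt+g(t,x(t))\,dW(t),\qquad x(0)=x_0\in\mathbb R^r,\tag{1}$$
where $f$ and $g$ are continuous and vanish at $x=0$. A solution means a weak solution on $[0,\infty)$, and we assume that one exists for each $x_0$. Its settling time is $\rho=\inf\{t\ge0:x(t)=0\}$.

**Definition 1** ([2]). System (1) is finite-time stable in probability if the origin is stable in probability and $P\{\rho<\infty\}=1$ for every $x_0$. When $g=0$ we simply say finite-time stable.

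We recall two results. By [6, Lemma 1], which is taken from [12], system (1) has a unique strong solution if $f$ and $g$ grow at most linearly (**H1**) and, on every ball and bounded time interval,
$$2\langle x-y,f(t,x)-f(t,y)\rangle+\|g(t,x)-g(t,y)\|^2\le h(t)\,\psi(|x-y|^2).\tag{H2}$$
Here $h\ge0$ is integrable, and the modulus $\psi\ge0$ is continuous, strictly increasing and concave, with $\int_{0+}ds/\psi(s)=\infty$. The basic case is the linear modulus $\psi(s)=s$.

Next, suppose that $V\in C^{1,2}$ satisfies
$$\underline\gamma(|x|)\le V\le\bar\gamma(|x|),\qquad \mathcal LV\le\mu(t)V^\kappa,\qquad \int_0^t\mu(s)\,ds\le d_\mu-c_\mu t,\tag{2}$$
where $\mathcal L$ is the generator, $\underline\gamma,\bar\gamma\in\mathcal K_\infty$, $0\le\kappa<1$ and $c_\mu>0$. Itô's formula for $V^{1-\kappa}$ then gives the estimate of [6, Section 3]:
$$E\rho\le\frac{d_\mu}{c_\mu}+\frac{\bar\gamma(|x_0|)^{1-\kappa}}{c_\mu(1-\kappa)}.\tag{3}$$

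Until the end of Section 3, $f$ and $g$ do not depend on $t$. We assume that there are $L>0$, $\theta>1$ and a unit vector $v$ such that, for all $x,y$ in some ball about the origin,

**A1:** $\langle x-y,f(x)-f(y)\rangle\le L|x-y|^2$;

**A2:** $2\langle x-y,f(x)-f(y)\rangle+\theta\|g(x)-g(y)\|^2\le L(|x|+|y|)^2$;

**A3:** $|v^Tf(x)|+|v^Tg(x)|\le L|x|$.

**Remark 1.** H2 with linear modulus implies A1. After enlarging $L$, A2 follows in either of two cases:

- $\|g(x)\|=O(|x|)$ near the origin;
- H2 with linear modulus holds with some weight $\theta>1$ on the noise term.

The second case allows non-Lipschitz noise. A3 holds whenever one equation of (1) has locally Lipschitz coefficients.

**Remark 2.** We may cut the system off. Let $\chi$ be Lipschitz with $0\le\chi\le1$, equal to one on a smaller ball $B_\varrho$, and supported inside the ball where A1–A3 hold. For $\chi(x)\ge\chi(y)$, write
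$$\chi(x)f(x)-\chi(y)f(y)=\chi(y)(f(x)-f(y))+(\chi(x)-\chi(y))f(x).$$
This shows that $(\chi f,\chi g)$ satisfies A1 globally with a larger $L$. A3 is clear. A2 is unchanged on $B_\varrho$, and it follows from A1 and the boundedness of $\chi g$ when $|x|+|y|\ge\varrho$.

In Lemmas 1–3 we therefore assume that $f,g$ are bounded and that A1–A3 hold globally.

Let $S_t$ be the forward flow of $\dot y=f(y)$. It is unique by A1, and $|S_ty-S_ty'|\le e^{Lt}|y-y'|$. Put $K=2L+1$ and
$$\Gamma(x)=K|x|^2-2\langle x,f(x)\rangle,\qquad D_h(y)=|y|^2-e^{-Kh}|S_hy|^2=\int_0^he^{-Ks}\Gamma(S_sy)\,ds .$$
Thus $D_h(y)$ measures the energy that the drift removes from $y$ in time $h$. By A2 with $y=0$,
$$\Gamma(x)\ge|x|^2+\theta\|g(x)\|^2.\tag{4}$$

**Lemma 1.** *$D_h(y)$ is nondecreasing in $h$, lies in $[0,|y|^2]$, and is $4R$-Lipschitz in $y\in B_R$. For $0\le s\le h\le1$ we have $D_h(S_sy)\le e^KD_{2h}(y)$.*

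*Proof:* The first two claims follow from (4) and the definition. The third holds because $e^{-Kh/2}S_h$ is nonexpansive and fixes the origin. Finally, $D_h(S_sy)=e^{Ks}(D_{h+s}(y)-D_s(y))$. ∎

**Lemma 2.** *There are $p>2$ and $C$, depending only on $L$ and $\theta$, with the following properties. Let $x(\cdot)$ be a solution with $x(0)=y$, let $0<h\le1$, and put*
$$a=\int_0^h\big(|S_sy|^2+\|g(S_sy)\|^2\big)ds,\qquad \mathcal E=E\int_0^h\Gamma(x(s))\,ds.$$

*(a) $e^{-Lt}|x(t)|^2$ is a supermartingale, and $E\int_0^T\Gamma(x(t))\,dt\le Ce^{KT}|y|^2$ for every $T$.*

*(b) $P\{\sup_{s\le h}|x(s)-S_sy|\ge\eta\}\le C\eta^{-p}a^{p/2}$ for every $\eta>0$.*

*(c) $a\le C\min\{D_h(y),\mathcal E\}$ and $D_h(y)\le C(\mathcal E+|y|\sqrt{\mathcal E})$.*

*Proof:* (a) By A2, $\mathcal L|x|^2\le L|x|^2$. Moreover,
$$e^{-KT}E|x(T)|^2=|y|^2-E\int_0^Te^{-Kt}\big(\Gamma-\|g\|^2\big)(x(t))\,dt,\tag{5}$$
and $\Gamma-\|g\|^2\ge(1-1/\theta)\Gamma$ by (4).

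(b) If $y=0$, then $x\equiv0$ by (a). Otherwise $a>0$. Put $z(s)=x(s)-S_sy$ and $b(s)=|S_sy|^2+\|g(S_sy)\|^2$, and fix $p\in(2,1+\theta)$. The drift of $|z|^p$ is at most
$$\tfrac p2|z|^{p-2}\big(2\langle z,f(x)-f(S_sy)\rangle+(p-1)\|g(x)\|^2\big).$$
Since $p-1<\theta$, we have $(p-1)\|g(x)\|^2\le\theta\|g(x)-g(S_sy)\|^2+C\|g(S_sy)\|^2$. By A2, the drift is therefore at most
$$C|z|^{p-2}(|z|^2+b(s))\le C\,(1+b(s)/a)\,(|z|^p+a^{p/2}).$$
Hence $(|z|^p+a^{p/2})\exp(-C\int_0^s(1+b/a))$ is a nonnegative supermartingale. The integral is at most $2$ on $[0,h]$, so the maximal inequality gives (b).

(c) By (4), $a\le e^KD_h(y)$. By A1 and Gronwall's inequality, $E|z(s)|^2\le e^{2L}\mathcal E$ for $s\le h$. It follows that $\int_0^h|S_sy|^2ds\le C\mathcal E$. Itô's formula for $|z|^2$, combined with A2, gives
$$\theta E\int_0^h\|g(x)-g(S_sy)\|^2ds\le E\int_0^h\big(L(|x|+|S_sy|)^2+\|g(x)\|^2\big)ds\le C\mathcal E.$$
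Thus $a\le C\mathcal E$. Finally, (5) yields
$$D_h(y)\le\mathcal E+e^{-Kh}\big(E|x(h)|^2-|S_hy|^2\big)\le\mathcal E+2|S_hy|\,E|z(h)|+E|z(h)|^2,$$
which gives the last claim. ∎

By the same proof, Lemma 2 holds conditionally on $\mathcal F_\sigma$, with $y=x(\sigma)$, for every bounded stopping time $\sigma$.

## 3 A lower bound for time-invariant systems

The main step is the following lemma. After a solution has run for a fixed time, it is unlikely to visit any state from which a fixed fraction of its initial energy is lost very quickly. The bound is independent of the size of the coefficients.

**Lemma 3.** *Let $T\ge1$ and $t_*,\gamma,q\in(0,1]$. There is $h_*>0$, depending only on these numbers and on $r,L,\theta$, such that every solution with $x_0\ne0$ satisfies*
$$P\big\{D_{h_*}(x(t))\le\gamma|x_0|^2\ \text{ for all }t\in[t_*,T]\big\}\ge1-q.$$

*Proof:* The assumptions are invariant under rescaling of the state, so let $|x_0|=1$. Below, $C_T$ denotes constants depending only on $L,\theta,T$. By Lemma 2(a), choose $R$ such that
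$$P\{\sup_{t\le T}|x(t)|>R\}\le q/3.$$
Set $\eta=\gamma/(8e^LR)$. We shall choose a small $\alpha>0$ and then a large $Q\ge2$.

*A gap between time scales.* Let $h_i=\min\{t_*,1/2\}\,Q^{-i}$. Take an $\alpha/(16R)$-net of $B_R$, with $n$ points. The sum of $D_{2h_i}$ over the net is nonincreasing in $i$ and lies in $[0,nR^2]$. So for some $i<I:=\lceil2nR^2/\alpha\rceil$, it drops by at most $\alpha/2$ from $i$ to $i+1$. Put $h=h_i$ and $\delta=2h/Q$. By Lemma 1,
$$D_{2h}(y)\le D_\delta(y)+\alpha\qquad(y\in B_R).\tag{6}$$

*Choice of a time grid.* Let $\Omega_t=\{|x(t)|\le R,\ D_\delta(x(t))>\alpha\}$. By Lemma 2(c), there is $c_\alpha>0$, independent of $Q$, such that
$$E\Big[\int_t^{t+\delta}\Gamma(x(s))\,ds\,\Big|\,\mathcal F_t\Big]\ge c_\alpha\quad\text{on }\Omega_t.$$
Lemma 2(a) now gives $\int_0^TP(\Omega_t)\,dt\le C_T\delta/c_\alpha$. Averaging over $u\in[0,h)$, we find a deterministic grid $t_j=u+jh\le T$ with
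$$\sum_jP(\Omega_{t_j})\le\frac{2C_T}{c_\alpha Q}.\tag{7}$$

*Motion between grid points.* Let
$$\Omega_j'=\Big\{D_{2h}(x(t_j))\le2\alpha,\ \ \sup_{s\le h}|x(t_j+s)-S_sx(t_j)|\ge\eta\Big\}.$$
Apply Lemma 2(b) at time $t_j$. When $D_{2h}(x(t_j))\le2\alpha$, part (c) gives $a^{p/2}\le C\alpha^{p/2-1}\mathcal E$. Summing and using part (a), we obtain
$$\sum_jP(\Omega'_j)\le C_T\,\eta^{-p}\alpha^{p/2-1}.\tag{8}$$

Choose $\alpha\le\gamma e^{-K}/4$ so that (8) is at most $q/3$. Then choose $Q$ so that (7) is at most $q/3$. With probability at least $1-q$, the solution stays in $B_R$ and none of the events $\Omega_{t_j},\Omega_j'$ occurs. In that case (6) gives $D_{2h}(x(t_j))\le2\alpha$ for every $j$.

Each $t\in[t_*,T]$ equals $t_j+s$ for some $j$ and some $s\in[0,h]$. By Lemma 1,
$$D_h(x(t))\le D_h(S_sx(t_j))+4e^LR\eta\le2e^K\alpha+\gamma/2\le\gamma.$$
So $h_*=h_I$ has the required property. ∎

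Fix $\zeta\in(0,1)$ and define the conical shells
$$\mathcal C_k=\{x:\ 2^{-k}\le|x|<2^{1-k},\ |v^Tx|\ge\zeta|x|\},\qquad k\ge1.$$
For $T\ge1$ and $0<\lambda\le\infty$, let
$$P_k(T,\lambda)=\sup P\Big\{\min_{t\le T}|x(t)|\le e^{-\lambda T}|x_0|\Big\},$$
where the supremum is over all solutions with $x_0\in\mathcal C_k$. In particular, $P_k(T,\infty)=\sup P\{\rho\le T\}$.

**Theorem 1.** *Suppose that system (1) is time-invariant and satisfies A1–A3 near the origin. Let $\zeta,q\in(0,1)$.*

*(i) For every $T\ge1$, the set $\{k:P_k(T,\infty)>q\}$ has density zero. In particular, $E\rho$ is unbounded in every neighbourhood of the origin.*

*(ii) There is $\lambda<\infty$ such that $\liminf_{k\to\infty}P_k(T,\lambda)\le q$ for every $T\ge1$.*

*Proof:* A solution that reaches the boundary of $B_\varrho$ can be continued from there as a weak solution of the cut-off system, whose coefficients are bounded and continuous. For $x_0\in\mathcal C_k$, this happens by time $T$ with probability $O(4^{-k})$, by Lemma 2(a). Since $q$ is arbitrary, it suffices to treat the cut-off system.

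Put $G(T,\lambda)=\{k:P_k(T,\lambda)>q\}$, and note that $G(T,\infty)\subset G(T,\lambda)$. Suppose that the density claim in (i), or claim (ii), fails. Then there are $\beta>0$ and integers $n_i\to\infty$ such that
$$\text{for every }\lambda<\infty\text{ there is }T\ge1\text{ with }\operatorname{dens}G(T,\lambda)\ge\beta,\tag{9}$$
where $\operatorname{dens}A=\liminf_i\#(A\cap[1,n_i])/n_i$.

There is $\gamma_0\in(0,1/4]$ such that, for $\delta\le1$ and any solution starting at $y\ne0$,
$$D_\delta(y)\le\gamma_0|y|^2\quad\Longrightarrow\quad P\{\min_{s\le\delta}|x(s)|>|y|/2\}\ge1/2.\tag{10}$$
Indeed, the hypothesis gives $|S_sy|^2\ge3|y|^2/4$ for $s\le\delta$, and we apply Lemma 2(b),(c) with $\eta=|y|/4$.

For $0<\delta'<\delta\le1$, let $A(\delta',\delta)$ be the set of integers $j\ge1$ for which some point $y$ satisfies
$$|y|=2^{-j},\qquad D_{\delta'}(y)\le\tfrac12\gamma_04^{-j},\qquad D_\delta(y)>\gamma_04^{-j}.\tag{11}$$

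Firstly, we show that for every $\delta\in(0,1]$ there is $\delta'\in(0,\delta)$ with
$$\operatorname{dens}A(\delta',\delta)\ge\beta/2.\tag{12}$$
Choose $j_0$ with $2^{-j_0}\le\zeta/2$. Put $\lambda=j_0+1+32/(q\delta)$, take $T$ from (9), and set
$$m=\lceil32T/(q\delta)\rceil,\qquad J_k=\{k+j_0,\dots,k+j_0+m-1\},\qquad\sigma_j=\inf\{t:|x(t)|\le2^{-j}\}.$$
Let $k\in G(T,\lambda)$. Since $\lambda T\ge j_0+m$, some solution starting in $\mathcal C_k$ satisfies
$$P\{\sigma_j\le T\text{ for all }j\in J_k\}>q.\tag{13}$$
For this solution, each of the following three statements fails with probability at most $q/4$.

1. *$\sigma_j>t_*$ for all $j\in J_k$.* By A3 and Doob's inequality, for $t_*\le1$,
$$E\sup_{t\le t_*}|v^T(x(t)-x_0)|^2\le10L^2e^Lt_*|x_0|^2.$$
Reaching any of these levels requires $|v^T(x(t)-x_0)|\ge\zeta|x_0|/2$. So a small $t_*=t_*(L,\zeta,q)$ suffices.

2. *Fewer than $m/2$ indices $j\in J_k$ satisfy both $\sigma_j\le T$ and $D_\delta(x(\sigma_j))\le\gamma_04^{-j}$.* By (10), each such index has $\sigma_{j+1}>\sigma_j+\delta$ with conditional probability at least $1/2$. On any path, at most $2T/\delta$ indices have $\sigma_j\le T$ and $\sigma_{j+1}>\sigma_j+\delta$. The expected number in question is thus at most $4T/\delta$, and Markov's inequality applies.

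3. *$D_{\delta'}(x(t))\le\frac12\gamma_04^{-j}$ for all $t\in[t_*,T]$ and $j\in J_k$.* Use Lemma 3 with $\gamma=\frac12\gamma_04^{-j_0-m}$ and with $q/4$ in place of $q$. The resulting $\delta'=\min\{h_*,\delta/2\}$ does not depend on $k$.

Some path satisfies these three statements and the event in (13). Its points $x(\sigma_j)$ show that at least half of $J_k$ lies in $A(\delta',\delta)$. Each $j$ belongs to at most $m$ of the sets $J_k$. Therefore
$$\#\big(A(\delta',\delta)\cap[1,n+j_0+m]\big)\ge\tfrac12\,\#\big(G(T,\lambda)\cap[1,n]\big),$$
which proves (12).

Secondly, iterate (12) to obtain $1=\delta_0>\delta_1>\cdots$ such that each $A_l=A(\delta_{l+1},\delta_l)$ has $\operatorname{dens}A_l\ge\beta/2$. Suppose that $j\in A_l\cap A_{l'}$ with $l<l'$, and let $y,y'$ be the corresponding points in (11). Since $\delta_{l'}\le\delta_{l+1}$,
$$D_{\delta_{l+1}}(y')-D_{\delta_{l+1}}(y)>\tfrac12\gamma_04^{-j}.$$
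Lemma 1 gives $|y-y'|>\gamma_02^{-j}/8$. By comparison of volumes, each $j$ lies in at most $(1+16/\gamma_0)^r$ of the sets $A_l$. Hence $N\beta/2\le(1+16/\gamma_0)^r$ for every $N$, which is impossible.

Finally, $P_k(T,\infty)\le1/2$ implies $E\rho\ge T/2$ on $\mathcal C_k$. This gives the last assertion of (i). ∎

**Remark 3.** By (3), a time-invariant system satisfying A1–A3 admits no function $V$ as in (2), even if $V$ depends on time and $\mu$ changes sign. The same holds for every criterion whose conclusion bounds $E\rho$ near the origin, including those of [2, 3, 5]. Since $r$ is arbitrary, adding finitely many controller states does not help, as long as the closed loop is time-invariant and satisfies A1–A3. Part (ii) shows that even locally uniform superexponential decay is impossible.

## 4 The exact bound for time-varying feedback

We now allow time dependence. We assume H2 globally, with linear modulus and a given constant $L>0$:
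$$2\langle x-y,f(t,x)-f(t,y)\rangle+\|g(t,x)-g(t,y)\|^2\le2L|x-y|^2.\tag{14}$$
Put
$$T_*(L)=\int_0^\infty\frac{s\,ds}{(1+s^2)(L+s)}=\frac{\pi/2+L\ln L}{1+L^2}.$$

**Theorem 2.** *(i) Suppose that system (1) satisfies (14) and that its first equation is $dx_1=x_2\,dt$. Then $E\rho\ge T_*(L)$ for every $x_0=(\varepsilon,0,\dots,0)^T$ with $\varepsilon\ne0$.*

*(ii) For all $T>T_*(L)$ and $R>0$, there is a continuous time-periodic feedback $u(t,x)$ such that the system $\dot x_1=x_2$, $\dot x_2=u(t,x)$ satisfies H1 and (14), is finite-time stable, and has $\rho\le T$ whenever $|x(0)|\le R$.*

*Proof:* (i) Assume $E\rho<\infty$, and let $\sigma_n=\inf\{t:|x|^2\ge(1+n)x_1^2\}$. Then $\sigma_n\le\rho$. Up to $\sigma_n$ we have $|\dot x_1|\le\sqrt n\,|x_1|$, so $x_1\ne0$. Thus $w=|x|^2/x_1^2-1$ is well defined, with $w(0)=0$ and $w(\sigma_n)=n$.

By (14) with $y=0$, the drift of $w$ is at most $2(1+w)(L+\sqrt w)$. The function
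$$\Phi(w)=\int_0^w\frac{ds}{2(1+s)(L+\sqrt s)}$$
is increasing and concave, and $\Phi(\infty)=T_*(L)$. For $\eta>0$, Itô's formula shows that the bounded process $\Phi(w+\eta)$ has drift at most one. Hence $\Phi(n)\le\Phi(\eta)+E\sigma_n$. Let $\eta\to0$ and $n\to\infty$.

(ii) For $k\in\mathbb R$, put $u_k(x)=-(1+2Lk)x_1+L(1-k^2)x_2$. Then
$$x_1x_2+x_2u_k(x)=L|x|^2-L(x_1+kx_2)^2,$$
so each of these linear feedbacks satisfies (14). For $k_0=-1/(2L)$ we have $u_{k_0}=b_0x_2$, where $b_0=L(1-k_0^2)$. Let $\varepsilon=(T-T_*(L))/3$. We use two kinds of phases.

*Braking.* Given a length $\eta>0$ and a range $R'>0$, put $\varphi_\eta(s)=e^{b_0s}(1-s^2/\eta^2)^2$ and
$$u=b_0x_2-\frac{4s}{\eta^2-s^2}\operatorname{sgn}(x_2)\min\{|x_2|,R'\varphi_\eta(s)\},\qquad0\le s<\eta.$$
This feedback extends continuously to $s=\eta$ and equals $u_{k_0}$ at both ends. The added term is nonincreasing in $x_2$, so (14) holds. If $|x_2(0)|\le R'$, then $x_2(s)=x_2(0)\varphi_\eta(s)$. Hence
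$$x(\eta)=\big(x_1(0)+I(\eta)x_2(0),\,0\big)^T,\qquad I(\eta)=\int_0^\eta\varphi_\eta(s)\,ds.\tag{15}$$
The function $I$ is continuous and positive, and $I(0+)=0$.

*Turning.* Write $x=|x|(\cos\vartheta,-\sin\vartheta)^T$. Under $u_k$,
$$\dot\vartheta=1+L\cot\vartheta\,\big[1-(\cos\vartheta-k\sin\vartheta)^2\big],$$
and the right side extends smoothly to $\vartheta=0$. With $k=\min\{n,\cot\vartheta\}$, it is at least one on $[0,\pi/2]$. As $n\to\infty$, the time needed to pass from $0$ to $\pi/2$ therefore tends to
$$\int_0^{\pi/2}\frac{d\vartheta}{1+L\cot\vartheta}=T_*(L).$$
Take $n$ large, stop just before $\pi/2$, and record $k$ as a function of time. Modify this function continuously on two short intervals so that it starts and ends at $k_0$. By continuous dependence, we obtain a linear feedback of duration less than $T_*(L)+\varepsilon$ which turns the $x_1$-axis to an angle $\vartheta_1$ with $0<\cot\vartheta_1<I(\varepsilon)$. Choose $\eta<\varepsilon$ with $I(\eta)=\cot\vartheta_1$.

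Now brake with length $\varepsilon$ and range $R$, then turn, then brake with length $\eta$ and range $e^{LT}R$. By (15), the first phase maps $B_R$ into the $x_1$-axis, and the last phase maps the turned states to the origin. The total duration is less than $T$.

To complete one period, interpolate linearly to $u=-x_1-x_2$, hold this feedback, and interpolate back to $u_{k_0}$. Inequality (14) is preserved. With a long enough hold, one period at least halves the norm of every solution. The periodic system is then stable, and every solution eventually starts a period in $B_R$. ∎

**Remark 4.** The braking gain is a saturated form of the singular gains of prescribed-time control [13]. Part (i) shows that neither injected noise nor additional controller states can beat $T_*(L)$.

The systems in (ii) have locally bounded settling time, yet they admit no $V$ as in (2) with continuous $\mu$. Indeed, small solutions started at a time where $\mu<0$ would settle arbitrarily quickly, contrary to (i).

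## 5 Two examples

The next theorem shows that the conclusion of Theorem 1 cannot be strengthened to finite-time instability. It also shows that A1 cannot be replaced by H2 with a general modulus.

**Theorem 3.** *There are time-invariant systems $\Sigma_0$ and $\Sigma_{1/2}$ on $\mathbb R^5$, with $g=0$, that satisfy H1 and A3, are finite-time stable, and have the following properties.*

*(i) $\Sigma_0$ satisfies H2 with $\psi(s)=s$, and hence A1–A3.*

*(ii) $\Sigma_{1/2}$ satisfies H2 with $\psi(s)=s\ln(e+1/s)$, and its settling time tends to zero as $x_0\to0$.*

*Proof:* Put
$$\ell(s)=\ln(e+1/|s|),\qquad\omega_b(s)=s\,\ell(s)^b,\qquad F(s,\beta)=\operatorname{sgn}(s)\min\{\sqrt{|s|},\beta\},$$
with $\omega_b(0)=0$. Differentiation shows that $\omega_b$ is increasing for $0\le b\le1$ and that $\omega_1$ is concave on $[0,\infty)$. It also shows that $\omega_6'$ is bounded below, and positive near zero.

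Let $a_0=1$ and $a_{n+1}=a_n\ell(a_n)^{-20}$. For $i=1,2$, call $[a_{n+1},a_n]$ a *fast interval of type $i$* if $n\equiv2i\pmod 4$. Define a continuous nondecreasing function $m_i$ as follows:

- On each fast interval of type $i$, it equals $a_n$ on $[2a_{n+1},a_n]$ and is affine on $[a_{n+1},2a_{n+1}]$.
- For all other $c\ge0$, $m_i(c)=c$.
- For $c<0$, $m_i(c)=-\sqrt{|c|}$.

For $\nu\in\{0,1/2\}$, let $\Sigma_\nu$ be the system
$$\begin{cases}\dot y=-F\big(y,\ |c_1|+|c_2|+|w_1|+|w_2|\big),\\ \dot c_i=\omega_{2\nu}(|y|)-\omega_\nu(m_i(c_i))-F(c_i,|w_i|),\\ \dot w_i=|c_i|-\omega_6(w_i),\qquad i=1,2.\end{cases}\tag{16}$$
The idea is that at every scale one of the $c_i$ decays slowly enough to bring $y$ to rest. Afterwards each $c_i$ is brought to rest by $w_i$ at the bottom of a fast interval.

H1 is clear, and $|\dot y|\le2|x|$ gives A3. Each right side of (16) is nonincreasing in its own variable, up to a linear term. It is Lipschitz in the other variables, except for $\omega_1(|y|)$, whose modulus of continuity is $\omega_1$ by concavity. This gives the stated forms of H2.

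The origin is stable, because $|y|$ is nonincreasing and
$$|c_i|\le\max\{|c_i(0)|,\omega_1(|y(0)|)\},\qquad|w_i|\le\max\{|w_i(0)|,\sup_t|c_i(t)|\}.$$
By symmetry, assume $y\ge0$. The functions $1/\sqrt s$ and $1/\omega_6(s)$ are integrable at zero. Hence all $c_i,w_i$ become and remain nonnegative after a finite time, which tends to zero with $x_0$. We start from that time.

We use two elementary facts. First, for constant $\beta>0$,
$$s\ge0,\ \ \dot s\le-\min\{\sqrt s,\beta\}\quad\Longrightarrow\quad s\text{ vanishes within time }s(0)/\beta+2\beta.\tag{17}$$
Second, $\ell(s)/\ell(\xi)\to1$ as $\xi\to0$, uniformly for $\xi\ell(\xi)^{-100}\le s\le\xi\ell(\xi)^{100}$.

*Step 1: $y$ vanishes.* Let $\xi$ be small, and write $\ell=\ell(\xi)$ and $\lambda=\ell^\nu$. Suppose that $\xi/2\le y\le\xi$ throughout a time interval of length $3\ell^{-2}$. We claim that $y$ vanishes within a further time $6/\lambda$.

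At some instant in the first third of the interval, $|\dot y|\le\xi\ell^2<\sqrt y$. At that instant all $c_i,w_i$ are at most $\xi\ell^2$. The bound on $c_i$ persists, because $\omega_{2\nu}(y)\le\xi\ell$. While $\xi\ell^{-3}\le w_i\le\xi\ell^2$, we have $\dot w_i\le-\ell^6w_i/4$. Hence $w_i\le\xi\ell^{-3}$ from the start of the last third onwards.

Fast intervals of different types are separated by an interval $[a_{n+1},a_n]$ with $n$ odd. So for some $i$, the interval $[\xi\ell^{-4},\xi\ell^2]$ meets no fast interval of type $i$. For this $i$, from the start of the last third onwards,
$$\dot c_i\ge\lambda^2y-1.1\lambda c_i-2\xi\ell^{-3}.$$
Thus $c_i\ge\xi\ell^{-2}/4$ at the end of the last third. During the following time $6/\lambda$,
$$c_i\ge e^{-6.6}\xi\ell^{-2}/4-2\xi\ell^{-3}\ge5\xi\ell^{-3},$$
and therefore $\dot c_i\ge\lambda^2y-1.5\lambda c_i$.

As long as $\sqrt y>c_i$, we have $\dot y\le-c_i$. The ratio $Z=c_i/(\lambda y)$ then satisfies
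$$\dot Z\ge\lambda(1-1.5Z+Z^2).$$
This forces blow-up within time $4\pi/(\sqrt7\lambda)<5/\lambda$. So $\sqrt y\le c_i\le\xi\ell^2$ at some instant within time $5/\lambda$. Now (17), with $\beta=5\xi\ell^{-3}$, makes $y$ vanish within a further time $\xi\ell^7<1/\lambda$. The claim follows.

Every solution has $y\to0$. Indeed, $\dot y$ is integrable and uniformly continuous, so $\dot y\to0$. If $y$ had a positive limit, then $c_i,w_i\to0$ while $\dot c_i$ had a positive limit, which is impossible.

Apply the claim with $\xi=2^{-j}$ for $j\ge k$, where $k$ is large. Once $y\le2^{-k}$, it vanishes within time
$$\sum_{j\ge k}3\ell(2^{-j})^{-2}+6\ell(2^{-k})^{-\nu}<\infty.\tag{18}$$

*Step 2: the other variables vanish.* Now $y\equiv0$, and we drop the index $i$. We have $\dot c\le-\omega_\nu(c)$. So, unless it is already zero, $c$ reaches the upper endpoint $a$ of an arbitrarily small fast interval of its type, at some time $t_0$. From a small initial value $\xi$, the first such endpoint is at least $\xi\ell(\xi)^{-81}$, and it is reached within time
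$$81\,\ell(\xi)^{-\nu}\ln\ell(\xi).\tag{19}$$

Write $\ell=\ell(a)$, $\tau=\ell^{-6}/2$ and $b=a\ell^{-13}$. Let $t_1$ be the time at which $c=2a\ell^{-20}$. On $[t_0,t_1]$,
$$a\ell^\nu\le-\dot c\le a\ell^\nu+w,$$
so $t_1-t_0\le\ell^{-\nu}$. Since $\dot w\ge-\omega_6(w)$ and $\ln2>1/2$, the variable $w$ needs more than time $\tau$ to fall from $2b$ to $b$, or from $b$ to $b/2$.

We claim that $w(t_1)>b$. Otherwise $w\le2b$ on $[\max\{t_0,t_1-\tau\},t_1]$. There $|\dot c|\le2a\ell$, so $c<a$, which shows that $t_1-\tau>t_0$. Using $c(t)\ge a(t_1-t)$, we obtain
$$w(t_1)\ge\tfrac12a\tau^2-\tau\omega_6(2b)=\tfrac18a\ell^{-12}-O(a\ell^{-13})>b,$$
a contradiction.

Hence $w\ge b/2$ on $[t_1,t_1+\tau]$. By (17), $c$ vanishes within time $4\ell^{-7}+b<\tau$ after $t_1$, and it stays zero. Then $w$ vanishes within time $\int_0^wds/\omega_6(s)$.

This proves finite-time stability for both values of $\nu$. For $\nu=1/2$, the times (18) and (19), and all the other durations above, tend to zero with $x_0$. ∎

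**Remark 5.** The exceptional set in Theorem 1(i) can be infinite. In $\Sigma_0$, delete $c_2$, $w_2$ and the term $\omega_0(|y|)$. The remaining system satisfies A1–A3. Start it at $(y,c_1,w_1)=(a/10,a,0)$, where $a$ is the upper endpoint of a small fast interval of type 1.

Then $w_1\le a$ and $|\dot c_1|\le2a$, so $c_1\ge a/2$ on $[0,1/4]$. By (17), $y$ vanishes by time $1/4$, and Step 2 gives $\rho\le2$. Thus $P_k(2,\infty)=1$ for infinitely many $k$ when $\zeta=1/11$.

## 6 Conclusions

This paper has quantified the restriction that the one-sided Lipschitz condition places on finite-time stability theorems. For time-invariant systems satisfying A1–A3, no improvement of the criteria of [6] can give a locally bounded expected settling time, although finite-time stability itself remains possible. For the double integrator with time-varying feedback satisfying (14), the exact limit is $T_*(L)$.

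Two questions are not settled here. Theorem 1 does not cover the borderline weight $\theta=1$ when the noise is not linearly bounded. Also, the coordinate $y$ in Theorem 3 satisfies A3 but is not a pure integrator, and we do not know whether such examples exist with one.
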